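# Optimal PAC Reinforcement Learning with Rich Observations and Stochastic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Agarwal and Langford introduced a model of reinforcement learning with rich observations, $M$ hidden states per level, $K$ actions, horizon $H$, and a class of $N$ reactive predictors that contains $Q^\star$. For deterministic transitions, they showed that $\tilde O(MH^6K^2\epsilon^{-3}\log N)$ episodes suffice to find an $\epsilon$-optimal policy. We allow stochastic transitions and reduce the bound to $O(MHK\epsilon^{-2}\log(N/\delta))$, plus a term of lower order in $1/\epsilon$. We also prove a matching lower bound, which holds even for deterministic transitions. The algorithm needs no Bellman completeness, model class, decoder class or simulator. Its guarantee extends to low-rank MDPs.

## 1 Introduction

How many episodes does exploration take when the agent's only prior knowledge is a class of functions containing $Q^\star$?

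Krishnamurthy, Agarwal and Langford [1] gave a polynomial answer for processes with few hidden states and deterministic transitions. Jiang et al. [2] later handled stochastic transitions. To our knowledge, these are the best published PAC bounds for this model.

Both are far from the natural guess. A contextual bandit costs about $K\log N/\epsilon^2$ samples, and the process has $MH$ hidden states. Can the agent pay for just one contextual bandit per state, although it cannot recognize the states or reliably return to them?

We show that it can. Our contributions are:

1. An algorithm that achieves this rate with arbitrary stochastic transitions (Theorem 1). It assembles its policy from many predictors, and it learns a correction to each predictor that makes switching between them safe.
2. A lower bound of the same order for deterministic transitions (Proposition 1). In the worst case, determinism therefore gives essentially no statistical advantage.

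| | Transitions | Episodes |
|---|---|---|
| LSVEE [1] | deterministic | $\tilde O\big(MH^6K^2\epsilon^{-3}\log(N/\delta)\log(1/\delta)\big)$ |
| OLIVE [2] | stochastic | $\tilde O\big(M^2H^3K\epsilon^{-2}\log(N/\delta)\big)$ |
| Theorem 1 | stochastic | $O\big(MHK(\epsilon^{-2}+\iota^3\epsilon^{-1})\log(N/\delta)\big)$ |
| Proposition 1 | deterministic | $\Omega\big(MHK\epsilon^{-2}\log(N/\delta)\big)$ |

Throughout, $\iota=\log(eMHK/\epsilon)$, and $O(\cdot)$ hides only universal constants.

## 2 The Model

### 2.1 Basic Definitions

We use the model of [1]. Hidden states lie in levels $\mathcal S_1,\dots,\mathcal S_H$, each of size at most $M$, and there are $K$ actions. An episode starts at $s_1\sim\Gamma_1$. At level $h$, an observation $x_h$ and a reward vector in $[0,1]^K$ are drawn from $D_{s_h}$. The agent sees $x_h$, picks $a_h$ and receives the corresponding reward $r_h$. Then $s_{h+1}\sim\Gamma(s_h,a_h)$. The return $\sum_h r_h$ lies in $[0,1]$ almost surely.

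With value zero after level $H$, define
$$Q^\star_s(x,a)=\mathbb E[r(a)\mid s,x]+\mathbb E_{s'\sim\Gamma(s,a)}V^\star(s'),\qquad V^\star(s)=\mathbb E_{x\sim D_s}\max_aQ^\star_s(x,a),$$
and let $V^\star=\mathbb E_{s\sim\Gamma_1}V^\star(s)$.

A *policy* chooses actions from the observed history of the episode, possibly at random. Its expected return is $V(\pi)$, which is at most $V^\star$. A policy is *reactive* if it uses only $h$ and $x_h$.

### 2.2 Main Assumptions

We keep the first two assumptions of [1] and drop the third, deterministic transitions.

**Assumption 1 (Reactive value functions).** $Q^\star_s(x,a)$ has the same value $Q^\star(x,a)$ for all states $s$ that can emit $x$.

**Assumption 2 (Realizability).** The agent knows a class $\mathcal F$ of at most $N$ functions $f(x,a)\in[0,1]$, where $N\ge2$, and $f^\star=Q^\star$ belongs to $\mathcal F$.

Write $v_f(x)=\max_af(x,a)$, with $v_f(x_{H+1})=0$, and $V^f=\mathbb E\,v_f(x_1)$. Thus $V^{f^\star}=V^\star$. Our upper bound uses only two consequences of the model. Conditionally on the history through $a_h$:

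- **(P1)** The residual $f^\star(x_h,a_h)-r_h-v_{f^\star}(x_{h+1})$ has mean zero.
- **(P2)** For $h<H$, the law of $x_{h+1}$ is at most a fixed measure $\nu_{h+1}$ of total mass at most $M$.

Property (P1) holds given $s_h$ by the definition of $Q^\star$, and hence after averaging over $s_h$. Property (P2) holds with $\nu_{h+1}=\sum_{s\in\mathcal S_{h+1}}D_s$. The agent knows $M$ but not $\nu_{h+1}$.

The following lower bound sets the target. It is proved in Appendix A.

**Proposition 1.** *Let $K\ge2$, $M\ge3$, $H\ge2\log_2M+2$, $N\ge(MHK)^3$, $\epsilon\le1/16$ and $\delta\le1/3$. There is a class $\mathcal F$ and a family of processes with deterministic transitions, satisfying Assumptions 1 and 2, with the following property. If an algorithm uses $T$ episodes and, on each process, returns an $\epsilon$-optimal policy with probability at least $1-\delta$, then $T=\Omega(MHK\epsilon^{-2}\log(N/\delta))$.*

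### 2.3 Connections to Other Models and Techniques

**Realizability alone.** The model has Bellman rank at most $M$, which gives the OLIVE bound [2]. Dong et al. [3] obtain $\sqrt T$ regret under low Bellman rank. Dann et al. [4] give an oracle-efficient algorithm for deterministic transitions, with sample complexity well above ours. The model-free methods of [5, 6] maintain weights over value functions, as we do, but their general regret bounds without completeness grow faster than $\sqrt T$.

**Stronger prior knowledge.** Linear dependence on the structural dimension is known under Bellman completeness [7, 8]. The closest rate to ours is that of Huang and Cheng [9]. They study time-homogeneous MDPs of rank $d$ with known rewards and a realizable class $\Theta$ of *transition kernels*. In our normalization, they prove the rate $\tilde\Theta(dHK\epsilon^{-2}\log|\Theta|)$. We reach the corresponding rate from a class containing only $Q^\star$.

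**Pushforward coverability.** Property (P2) is known by this name. Xie and Jiang [10] use a version of it for offline learning, and Mhammedi, Foster and Rakhlin [11] use it together with a simulator.

**Lower bounds.** Proposition 1 combines a tree with waiting states, as in Domingues et al. [12], with a realizable contextual bandit, in the spirit of Agarwal et al. [13]. Bounds with a similar product form are known for low-rank MDPs [9] and contextual MDPs [14].

**Borrowed tools.** Our thresholds are a weighted form of the sparsemax threshold [15], and acting on them resembles the quantile optimism of Bayes-UCB [16]. Testing Bellman residuals against weight functions is standard; see [17]. The weight update is Prod [18], with a variance allowance as in Exp4.P [19]. The detectors are Page's CUSUM statistics [20].

## 3 The Result

### 3.1 The Algorithm

The main routine, **Bet**, finds a policy whose value nearly reaches $\min_{f}V^f$, provided that its class contains $f^\star$. An outer routine, **Search**, applies it to classes of predictors that promise a given value.

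Bet runs in epochs. In each epoch it holds a fixed distribution $p$ on $\mathcal F$, a shrinking set of *active* predictors, and *handicaps* $c_{f,h}\ge0$. It has a small parameter $\tau>0$.

**Thresholds and stakes.** Let $\theta_h(x,a)$ be the unique solution $\theta$ of
$$\sum_{f\text{ active}}p(f)\,\big(f(x,a)-c_{f,h}-\theta\big)_+=\tau. \tag{1}$$
Put $\theta_h(x)=\max_a\theta_h(x,a)$ and $\theta_{H+1}=0$. At $x_h$, the algorithm chooses an action $a_h$ attaining this maximum, with a fixed rule for ties. Each active predictor then places the *stake*
$$b_{f,h}=\big(f(x_h,a_h)-c_{f,h}-\theta_h(x_h)\big)_+, \tag{2}$$
and inactive predictors stake zero. Hence $\sum_fp(f)b_{f,h}=\tau$.

A predictor is charged its stake times its Bellman residual. By (P1), this is a fair bet for $f^\star$.

**Handicaps.** For each $f$, $h<H$ and $y\in[0,2]$, the algorithm keeps a *rate* $g_{f,h}(y)\in(0,1]$. The handicaps are always computed from the current rates:
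$$c_{f,H}=0,\qquad c_{f,h}=c_{f,h+1}+\int_{c_{f,h+1}}^2g_{f,h}(y)\,dy. \tag{3}$$
The rate $g_{f,h}(y)$ estimates how often $v_f(x_{h+1})-\theta_{h+1}(x_{h+1})$ exceeds $y$ when $f$ has a stake.

**Algorithm 1: Bet$(\mathcal F,\tau,T)$.** Set $L=\lceil\log(1500/\tau^3)\rceil$ and $\eta=1/2000$, and let $p$ be uniform. At the start of each epoch, make every $f$ active and *open*, set $X_f=B_f=0$, set all rates to $2^{-L}$, and set all counters of Algorithm 2 to zero.

In each of $T$ episodes, observe $x_1$ and compute $a_1$ and the stakes $b_{f,1}$. Then, for $h=1,\dots,H$:

1. Play $a_h$, and observe $r_h$ and $x_{h+1}$.
2. If $h<H$, compute $\theta_{h+1}(x_{h+1})$, $a_{h+1}$ and the stakes $b_{f,h+1}$. Then, for each open $f$ with $b_{f,h}>0$, call Detect$(f,h,b_{f,h},Y_f)$, where $Y_f=v_f(x_{h+1})-\theta_{h+1}(x_{h+1})$.
3. For each open $f$, let $\ell_f=f(x_h,a_h)-r_h-v_f(x_{h+1})$. Add $b_{f,h}\ell_f$ to $X_f$ and $b_{f,h}^2$ to $B_f$. If now $X_f^2+B_f\ge240$, *close* $f$.
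4. *Checkpoint.* Perform this line at every $h$ in **eager** mode, and only at $h=H$ in **lazy** mode.
   - Make all closed predictors inactive.
   - If the active set has $p$-mass below $1/2$, the epoch is *completed*.
   - Otherwise, if $\sum_{f\text{ active}}p(f)c_{f,1}>11MHK\tau$, the epoch is *aborted*.

When an epoch is completed or aborted, finish the episode with arbitrary actions. Begin a new epoch at the next episode, with
$$p(f)\ \propto\ p(f)(1-\eta\Lambda_f),\qquad \Lambda_f=X_f-\tfrac12B_f+12\chi_f,\qquad \chi_f=\mathbf 1\{f\text{ is closed}\}. \tag{4}$$

Let $\pi_t$ be the policy that runs one episode of this procedure from its state at the start of episode $t$. Return the uniform mixture of $\pi_1,\dots,\pi_T$.

**Algorithm 2: Detect$(f,h,b,Y)$.** Each triple $(f,h,y)$ has counters $C_j$, $j\in\mathbb Z$. Let $j=\lceil\log_2b\rceil$. For every $y\in(c_{f,h+1},2]$ with $g_{f,h}(y)<1$:

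1. Set $C_j\leftarrow\big(C_j+\mathbf 1\{Y>y\}-g_{f,h}(y)/2\big)_+$.
2. If $C_j\ge L$, double $g_{f,h}(y)$ and reset all counters of this triple to zero.

Rates and counters are step functions of $y$, and only finitely many counters are ever used, so they have finite descriptions.

**Algorithm 3: Search$(\mathcal F,\epsilon,\delta)$.** Let $R$ be the least integer with $(3/4)^R\le\epsilon$. Set $u=0$ and let $\hat\pi$ be any deterministic reactive policy. For $i=0,\dots,R-1$, put $w=(3/4)^i$, $v=u+w/2$, $\gamma=w/12$ and $\delta_i=2^{i-R}\delta/7$, and do the following.

1. Estimate all $V^f$ simultaneously to within $\gamma/4$, with failure probability $\delta_i$. Let $\mathcal F_i$ contain the predictors whose estimate is at least $v-\gamma/4$. If it is empty, go to the next round.
2. Let $\pi=\text{Bet}(\mathcal F_i,\tau,T)$, where
$$\tau=\frac{c_0\min\{\gamma,\iota^{-3}\}}{MHK},\qquad T=\Big\lceil\frac{4C_0\log(N/\delta_i)}{\tau\gamma}\Big\rceil.$$
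In lazy mode, the minimum also includes $1/H$. Here $c_0$ and $C_0$ are universal constants.
3. Estimate $V(\pi)$ to within $\gamma$, with failure probability $\delta_i$. If the estimate is at least $v-2\gamma$, set $\hat\pi\leftarrow\pi$ and $u\leftarrow u+w/4$.

Return $\hat\pi$.

**Intuition for the handicaps.** Suppose an episode earns less than $\theta_1(x_1)$. We want to charge the difference to the predictors that backed its actions. The obstacle is that the backers change from step to step. Those who backed $a_h$ may value $x_{h+1}$ above its threshold, and that part of their prediction is never tested.

By (1), this surplus averages at most $K\tau$ under $p$ at every observation. It therefore averages at most $MK\tau$ even after summing over the hidden states of a level. We subtract each predictor's surplus from its earlier predictions. These corrections add across levels, so the value promised at the root falls by only $O(MHK\tau)$. The weight update costs $O(\log N/\tau)$ in total reward. Taking $\tau\approx\epsilon/(MHK)$ gives the rate.

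**Intuition for learning them.** Raising one handicap lowers the thresholds, which creates new surplus for other predictors. However, within an epoch handicaps only rise and thresholds only fall. Each threshold sweeps a bounded interval once, and this limits the total cost of learning the handicaps to $\tilde O(MHK)$ per epoch.

### 3.2 The PAC Guarantee

**Theorem 1 (PAC bound).** *Let $\epsilon,\delta\in(0,1)$. Under Assumptions 1 and 2, with arbitrary transitions, Search returns a policy with $V(\hat\pi)\ge V^\star-\epsilon$ with probability at least $1-\delta$.*

*(a) In eager mode, the number of episodes is*
$$O\!\left(MHK\log(N/\delta)\left(\frac1{\epsilon^2}+\frac{\iota^3}{\epsilon}\right)\right).$$

*(b) In lazy mode, the same bound holds with $\iota^3+H$ in place of $\iota^3$, and $\hat\pi$ is a mixture of deterministic reactive policies.*

In the range of Proposition 1, part (a) is optimal up to logarithmic factors, and it is optimal up to a universal constant when $\epsilon\iota^3\le1$. Ignoring logarithms, it improves on [1] by a factor of $H^5K/\epsilon$ and on [2] by a factor of $MH^2$.

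**The output policy.** LSVEE and OLIVE return the greedy policy of one predictor. Our output combines predictors, and in eager mode it also keeps memory within an episode. Lazy mode needs no such memory and has the same order of cost when $\epsilon\le1/H$.

A single deterministic reactive policy can be extracted in lazy mode. By Markov's inequality, at least half of the mixture's components are $2\epsilon$-optimal. Sample $\lceil\log_2(1/\delta)\rceil$ of them, evaluate each to within $\epsilon$, and keep the best. This takes $O(\epsilon^{-2}\log^2(2/\delta))$ further episodes and gives a $4\epsilon$-optimal policy with probability at least $1-3\delta$.

**Low-rank MDPs.** Since the proof uses only (P1) and (P2), transitions may also depend on the observation. In particular, consider an MDP with $Q^\star\in\mathcal F$ whose kernels $P_h(\cdot\mid x,a)$ are linear in unknown bounded features in $\mathbb R^d$. Theorem 1 then holds with $M=2d$.

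To verify (P2), use a barycentric spanner [21]. Choose pairs $(x_i,a_i)$ whose features form a basis of the feature span, with absolute determinant at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Hence $P_h(\cdot\mid x,a)\le2\sum_iP_h(\cdot\mid x_i,a_i)$.

## 4 Discussion

In the model of [1], exploration costs one contextual bandit per hidden state, with or without deterministic transitions. Two questions remain.

1. Can the same rate be achieved while returning the greedy policy of a single predictor?
2. Can the term $H/\epsilon$ be removed for reactive outputs?

Like LSVEE and OLIVE, our algorithm enumerates $\mathcal F$. We make no claim of computational efficiency.

## Appendix A. The Lower Bound

### A.1 The construction

Let $W=\lfloor(M-1)/2\rfloor\ge M/4$ and $h_0=\lceil\log_2W\rceil+1\le H/2$. A binary tree leads to $W$ *corridors*, which start at level $h_0$. In a corridor state, the first action continues along the corridor. All other actions lead to a *room* at the next level that belongs to this corridor state. Rooms lead to a common sink. Each level has at most $2W+1\le M$ states.

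An *arm* is a room together with an action. The number $n$ of arms satisfies $MHK/8\le n\le MHK$. Put $J=\lfloor N/n\rfloor$. Since $MHK\ge36$, we have $J\ge\max\{n^2,1296,\sqrt N\}$.

An observation reveals the state and, in a room, a fresh uniform vector $\xi\in\{\pm1\}^J$. Rewards are zero outside rooms. Let $\Delta=4\epsilon\le1/4$. In process $(e,j)$, arm $e$ pays $\mathrm{Ber}(1/2+\Delta\xi_j)$ and every other arm pays $\mathrm{Ber}(1/2)$.

Let $\mathcal F$ consist of the $nJ\le N$ optimal $Q$-functions. Both assumptions hold, and $V^\star=1/2+\Delta/2$ in every process.

### A.2 Proof of Proposition 1

For a policy $\pi$, let $z_{e,j}=\mathbb E[\mathbf 1\{\pi\text{ pulls }e\}\,\xi_j]$. This is the same in all processes, because no reward precedes the pull. The value of $\pi$ in process $(e,j)$ is at most $1/2+\Delta z_{e,j}$, so $\epsilon$-optimality requires $z_{e,j}\ge1/4$. Bessel's inequality gives $\sum_jz_{e,j}^2\le1$. Hence, for fixed $e$, a policy is $\epsilon$-optimal for at most 16 indices $j$.

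Let $P_0$ be the law of the run when every arm pays $\mathrm{Ber}(1/2)$. Choose an arm $e$ whose number of pulls $T_e$ satisfies $\mathbb E_0T_e\le T/n$. Let $A_j$ be the event that the output is $\epsilon$-optimal for $(e,j)$.

**Dependence on $N$.** Let $m=\lfloor\log J/(16\Delta^2)\rfloor$, and suppose that $T\le nm/8$. Then $P_0(T_e\le m)\ge7/8$.

Let $Z_j$ be the product of $1+2\Delta\xi_j(2r-1)$ over the first $\min\{T_e,m\}$ pulls of $e$. On $\{T_e\le m\}$, it is the likelihood ratio of process $(e,j)$ to $P_0$. Under $P_0$, its partial products form a martingale with mean one and second moment at most $(1+4\Delta^2)^m\le J^{1/4}$.

Put $\bar Z=J^{-1}\sum_jZ_j$. Its increment in one episode is at most $2\Delta|J^{-1}\sum_jZ_j\xi_j|$ in absolute value, where the $Z_j$ are the current partial products. Since $\xi$ is fresh, this has second moment at most $4\Delta^2J^{-3/4}$. Therefore
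$$\mathrm{Var}_0\bar Z\le4\Delta^2TJ^{-3/4}\le\frac{\log J}{32J^{1/4}}<0.05 .$$
By Cauchy–Schwarz, the failure probability averaged over $j$ is at least
$$\mathbb E_0[\bar Z\mathbf 1\{T_e\le m\}]-\frac1J\sum_j\mathbb E_0[Z_j\mathbf 1_{A_j}]\ \ge\ \frac78-\frac{\sqrt{0.05}}2-\sqrt{J^{1/4}\cdot\frac{16}J}\ >\ \frac13 .$$
This is a contradiction. Thus $T>nm/8=\Omega(n\epsilon^{-2}\log N)$.

**Dependence on $\delta$.** Some $j$ has $P_0(A_j)\le16/J\le1/2$. The chain rule and data processing give
$$\frac{4\Delta^2T}{n}\ge\frac{\mathbb E_0T_e}2\log\frac1{1-4\Delta^2}=\mathrm{KL}(P_0\|P_{e,j})\ge\frac12\log\frac1\delta-\log2 .$$
Combining the two bounds proves the proposition. ∎

## Appendix B. The Full Analysis

Theorem 1 follows from one guarantee for the main routine, proved in Appendix D.

**Theorem 2 (Guarantee for Bet).** *Run Bet on a class $\mathcal F$ of size at most $N$ that contains $f^\star$. Suppose that $\tau\le1$ and $130L^3MHK\tau\le1$. In lazy mode, suppose also that $8MH^2K\tau\le1$. Then, for a universal constant $C_0$, with probability at least $1-5\delta$,*
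$$\frac1T\sum_{t=1}^TV(\pi_t)\ \ge\ \min_{f\in\mathcal F}V^f-27MHK\tau-\frac{C_0\log(N/\delta)}{\tau T}.$$

We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $1/\delta$ with probability at most $\delta$. One consequence is that, for adapted variables $\zeta_i\in[0,\beta]$, with probability at least $1-\delta$,
$$\sum_i\zeta_i\le2\sum_i\mathbb E[\zeta_i\mid\text{past}]+\beta\log(1/\delta). \tag{5}$$
This follows from $e^z\le1+2z$ on $[0,1]$.

## Appendix C. Proof of Theorem 1

In every round $\gamma\ge\epsilon/12$, so $L=O(\iota+\log(1/c_0))$. Hence $L^3MHK\tau=O(c_0\log^3(e/c_0))$. For a small enough universal $c_0$, the conditions on $\tau$ in Theorem 2 hold, and $27MHK\tau\le\gamma/4$.

With probability at least $1-\sum_i7\delta_i\ge1-\delta$, all estimates are accurate and Theorem 2 applies in every round with $f^\star\in\mathcal F_i$. On this event, we show that each round starts with
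$$V(\hat\pi)\ge u\quad\text{and}\quad V^\star\le u+w .$$
This is true initially. If a round accepts $\pi$, then $V(\pi)\ge v-3\gamma=u+w/4$, so the invariant holds with the new $u$ and width $3w/4$.

Now suppose $V^\star\ge v$. Then $f^\star\in\mathcal F_i$, and every $f\in\mathcal F_i$ has $V^f\ge v-\gamma/2$. Theorem 2 gives $V(\pi)\ge v-\gamma$, so the round accepts. A round that does not accept therefore has $V^\star<v\le u+3w/4$, and the invariant again holds. After $R$ rounds, $V^\star-V(\hat\pi)\le\epsilon$.

By Hoeffding's inequality, the estimates in round $i$ take $O(\gamma^{-2}\log(N/\delta_i))$ episodes. In eager mode, the whole round therefore takes
$$O\big(MHK\log(N/\delta_i)(\gamma^{-2}+\iota^3\gamma^{-1})\big)$$
episodes. With $k=R-1-i$, we have $\gamma\ge(4/3)^k\epsilon/12$ and $\log(N/\delta_i)=O(\log(N/\delta)+k)$. Summing over $k$ proves (a).

In lazy mode, the same count holds with $\iota^3+H$ in place of $\iota^3$. The active set is fixed during an episode. Moreover, a call to Detect at level $h$ changes only handicaps at levels at most $h$, which have already been used. So $\pi_t$ is greedy for the thresholds at the start of episode $t$, and it is deterministic and reactive. This proves (b). ∎

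## Appendix D. Proof of Theorem 2

Write $\mathbb E_p$ for the average over $f\sim p$, where $p$ is the distribution of the epoch in question. Sums over $k$ range over the $\kappa$ epochs of the run. The last epoch may be unfinished, and we define $\Lambda_f$ for it by (4) as well.

The *past* at a step means everything before line 1 of that step. It determines the stakes $b_{f,h}$, the open and active sets, the rates, and the whole function $\theta_{h+1}(\cdot)$ used in line 2.

**Lemma 1 (Basic properties).** *Within an epoch:*

*(a) We have $0\le c_{f,h}\le c_{f,1}\le2$. Handicaps never decrease, and thresholds never increase.*

*(b) For all $h$ and $x$, $\ \sum_{f\text{ active}}p(f)\big(v_f(x)-c_{f,h}-\theta_h(x)\big)_+\le K\tau$.*

*(c) Whenever the algorithm uses $\theta_h$, this function takes values in $[-1,1]$. Hence $b_{f,h}\le2$ and $Y_f\le2$.*

*(d) Always $|X_f|\le20$ and $B_f\le244$, and the epoch has at most $244/\tau^2$ episodes.*

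*Proof.* (a) Since $0\le g\le1$, the map $c\mapsto c+\int_c^2g$ sends $c\in[0,2]$ into $[c,2]$. It is nondecreasing in both $c$ and $g$. Rates only increase, so handicaps only increase. The active set only shrinks, so the solution of (1) only decreases.

(b) Each summand is at most $p(f)\sum_a(f(x,a)-c_{f,h}-\theta_h(x,a))_+$. Now apply (1).

(c) The upper bound is clear. When $\theta_h$ is used, the active set and the level-$h$ handicaps are as they were at the last checkpoint, or at the start of the epoch. So the active mass is at least $1/2$ and $\sum_{f\text{ active}}p(f)c_{f,h}\le11MHK\tau$. At the start of an epoch, the latter follows from $2^{-L}\le\tau$. Dropping the positive part in (1) gives $\theta_h(x,a)\ge-2(\tau+11MHK\tau)\ge-1$.

(d) Since $|\ell_f|\le2$, one update changes $X_f$ and $B_f$ by at most 4 each, and updates stop when $f$ is closed. In the first step of an episode every active predictor is open. That step adds $\mathbb E_pb_{f,1}^2\ge\tau^2$ to $\mathbb E_pB_f$. ∎

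We first show that the average charge cannot be large.

**Lemma 2 (Total charge).** *With probability at least $1-\delta$, $\ \sum_k\mathbb E_p\Lambda_f\le\eta^{-1}\log(N/\delta)$.*

*Proof.* Condition on the start of an epoch, and write $X,B,\chi,\Lambda$ for the final values for $f^\star$. By (P1), $X$ is a martingale stopped at a bounded time. So $\mathbb EX=0$ and $\mathbb EX^2\le4\,\mathbb EB$. Since $\chi\le(X^2+B)/240$, we get $\mathbb E\chi\le\mathbb EB/48$. Using also $B\le244$,
$$\mathbb E\Lambda\le-\tfrac14\mathbb EB,\qquad \mathbb E\Lambda^2\le3(4+61+3)\,\mathbb EB=204\,\mathbb EB .$$
For $z\le1/2$ we have $(1-z)^{-1}\le1+z+2z^2$. Hence
$$\mathbb E(1-\eta\Lambda)^{-1}\le1-\eta\big(\tfrac14-408\eta\big)\mathbb EB\le1 .$$
By Ville's inequality, $\prod_k(1-\eta\Lambda_{f^\star})\ge\delta$ with probability at least $1-\delta$.

The weight of $f^\star$ starts at $1/N$ or more and never exceeds one. Therefore
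$$1\ge\frac1N\prod_k\frac{1-\eta\Lambda_{f^\star}}{1-\eta\,\mathbb E_p\Lambda_f}\ge\frac\delta N\exp\Big(\eta\sum_k\mathbb E_p\Lambda_f\Big).\qquad∎$$

For the next lemmas we need notation for a fixed epoch and level $h<H$. Number the steps at this level by $t=1,2,\dots$, at most one per episode. Let $\theta^t$ and $c_f^t$ be the function $\theta_{h+1}$ and the handicap $c_{f,h+1}$ used at step $t$. Define
$$Y_f^t(x)=v_f(x)-\theta^t(x),\qquad G_f^t(y)=\nu_{h+1}\{x:Y_f^t(x)>y\}.$$
Both are determined by the past and are nondecreasing in $t$. By (P2),
$$\mathbb P(Y_f>y\mid\text{past})\le G_f^t(y). \tag{6}$$

**Lemma 3 (Aborts are rare).** *Given earlier epochs, an epoch is aborted with probability at most $1/3$. Consequently, with probability at least $1-\delta$,*
$$\sum_k\big(4\,\mathbb E_p\chi_f-1\big)\ge-2-\log_2(1/\delta).$$

*Proof.* Fix $(f,h,y)$. Call a doubling of the rate from $g$ to $2g$ at step $t$ *false* if $G_f^t(y)\le g/4$.

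Suppose counter $C_j$ triggers a false doubling. Consider its updates since it was last zero. The rate equals $g$ throughout them, because a doubling resets all counters. By monotonicity, $2G_f^{t'}(y)\le g/2$ at each such update $t'$. Summing over these updates gives
$$\sum_{t'}\big(\mathbf 1\{Y_f>y\}-2G_f^{t'}(y)\big)\ge L .$$
By (6), the exponential of each summand has conditional mean at most one. The past determines whether a step updates a counter, and which one. So for a fixed first step, which also fixes $j$, Ville's inequality bounds the probability of this event by $e^{-L}$. By Lemma 1(d), the probability of any false doubling at $(f,h,y)$ is at most $244\tau^{-2}e^{-L}\le\tau/6$.

Let
$$\Xi=\sum_{h<H}\mathbb E_p\int_0^2\mathbf 1\{(f,h,y)\text{ has a false doubling in the epoch}\}\,dy .$$
Then $\mathbb E\,\Xi\le H\tau/3$, so $\Xi\le H\tau$ with probability at least $2/3$.

Consider any checkpoint at which the active mass is at least $1/2$. If $(f,h,y)$ has had no false doubling, then monotonicity gives, for the current thresholds,
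$$g_{f,h}(y)\le\tau+8\,\nu_{h+1}\{x:v_f(x)-\theta_{h+1}(x)>y\}.$$
Integrate this over $y\in(c_{f,h+1},2]$. The second term contributes at most $8\int(v_f-c_{f,h+1}-\theta_{h+1})_+\,d\nu_{h+1}$. For the remaining triples use $g\le1$. Summing (3) over levels and applying Lemma 1(b), we obtain
$$\sum_{f\text{ active}}p(f)c_{f,1}\le H(2\tau+8MK\tau)+\Xi .$$
This is at most $11MHK\tau$ when $\Xi\le H\tau$, which proves the first claim.

It follows that $2^{\#\text{aborted}-\#\text{not aborted}}$ is a supermartingale over epochs. At most one epoch is unfinished. So, with probability at least $1-\delta$,
$$\#\text{aborted}\le\#\text{completed}+1+\log_2(1/\delta).$$
Finally, $4\,\mathbb E_p\chi_f-1$ is at least $1$ for a completed epoch and at least $-1$ for any other. ∎

The next lemma is where monotonicity limits the cost of learning the handicaps.

**Lemma 4 (Sweep).** *For a fixed epoch and level $h<H$, let*
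$$\Phi_{f,h}(x)=\int_0^2\max_t\Big[\mathbf 1\{f\text{ active at }t\}\,(y-c_f^t)_+\,\mathbf 1\{y<Y_f^t(x)\}\Big]dy .$$
*Then $\mathbb E_p\Phi_{f,h}(x)\le2K\tau$ for every $x$.*

*Proof.* Put $\theta^0(x)=1$, so that $Y_f^0(x)\le0$. The first two factors in the maximum are nonincreasing in $t$. So a nonzero maximum is attained at the first $t$ with $y<Y_f^t(x)$.

The values of $y$ for which a given $t$ is first lie in $[Y_f^{t-1}(x),Y_f^t(x))$. This interval has length $\theta^{t-1}(x)-\theta^t(x)$, which does not depend on $f$. Hence
$$\mathbb E_p\Phi_{f,h}(x)\le\sum_t\big(\theta^{t-1}(x)-\theta^t(x)\big)\sum_{f\text{ active at }t}p(f)\big(Y_f^t(x)-c_f^t\big)_+ .$$
The inner sum is at most $K\tau$ by Lemma 1(b). The lengths sum to at most 2 by Lemma 1(c). ∎

Define the total *uncovered surplus* and the total *wasted stake* by
$$U=\sum_{\text{steps with }h<H}\ \sum_{f\text{ open}}p(f)\,b_{f,h}(Y_f-c_{f,h}),\qquad W=\sum_{\text{steps}}\ \sum_{f\text{ closed}}p(f)\,b_{f,h}.$$
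The sums cover all executed steps of Algorithm 1. The handicap and the status of $f$ are taken at the start of the step.

**Lemma 5 (Uncovered surplus).** *With probability at least $1-\delta$,*
$$U\le64L^3MHK\tau\,\kappa+\tfrac12\sum_k\mathbb E_pB_f+2TH\tau^2+2\tau\log(1/\delta).$$

*Proof.* Fix an epoch, a predictor $f$ and a level $h<H$. Consider a step $t$ at which $f$ is open with stake $b_t>0$, and let $g_t$ be its rate function before the update. Since $Y_f\le2$, equation (3) gives
$$b_t(Y_f-c_{f,h})\le\int_{c_f^t}^2b_t\big(\mathbf 1\{Y_f>y\}-g_t(y)\big)\,dy . \tag{7}$$

Fix $y$, and sum the integrand over the steps with $c_f^t<y$. Steps with $g_t(y)=1$ contribute at most zero. Group the others by $j=\lceil\log_2b_t\rceil$. In group $j$,
$$b_t\big(\mathbf 1\{Y_f>y\}-g_t(y)\big)\le2^j\big(\mathbf 1\{Y_f>y\}-g_t(y)/2\big).$$
While the rate is constant, the sum of the last bracket is at most the value of $C_j$, which never exceeds $L+1$. The rate takes at most $L$ values below one. So group $j$ contributes at most $2^jL(L+1)$.

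We use this bound for small stakes only. Define
$$\omega_f^t(y)=4L\,(y-c_f^t)_+\,G_f^t(y),\qquad \omega_f(y)=\max_{t:\ f\text{ active at }t}\omega_f^t(y).$$
The groups with $2^{j-1}<\omega_f(y)$ together contribute at most $4L(L+1)\,\omega_f(y)$. In every other group, $b_t>\omega_f^t(y)$. Thus the sum of (7) over $t$ is at most
$$4L(L+1)\int_0^2\omega_f(y)\,dy+\sum_tb_t\int_{c_f^t}^2\mathbf 1\{Y_f>y,\ b_t>\omega_f^t(y)\}\,dy . \tag{8}$$

*Small stakes.* Move the maximum inside the integral that defines $G_f^t$, and apply Lemma 4:
$$\mathbb E_p\int_0^2\omega_f(y)\,dy\le4L\int\mathbb E_p\Phi_{f,h}\,d\nu_{h+1}\le8LMK\tau .$$
So the first term of (8) averages at most $64L^3MK\tau$ for each level and epoch.

*Large stakes.* For one step, let
$$\zeta=\sum_{f\text{ open}}p(f)\,b_{f,h}\int_{c_f^t}^2\mathbf 1\{Y_f>y,\ b_{f,h}>\omega_f^t(y)\}\,dy\ \in[0,2\tau].$$
The condition $b_{f,h}>\omega_f^t(y)$ is determined by the past. When it holds, (6) bounds the conditional probability of $Y_f>y$ by $b_{f,h}/(4L(y-c_f^t))$. Also,
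$$\int_0^2\min\Big\{1,\frac b{4Lz}\Big\}dz\le\tau+\frac b{4L}\log\frac2\tau\le\tau+\frac b4 .$$
Therefore
$$\mathbb E[\zeta\mid\text{past}]\le\tau^2+\tfrac14\sum_{f\text{ open}}p(f)b_{f,h}^2 .$$
The last sum is the increment of $\mathbb E_pB_f$ at this step. Applying (5) to the at most $TH$ steps of the run completes the proof. ∎

**Lemma 6 (Wasted stake).** *In eager mode, $W\le2\sum_k\mathbb E_p\chi_f$. In lazy mode, with probability at least $1-\delta$,*
$$W\le4\sum_k\mathbb E_p\chi_f+2MH^2K\tau\,\kappa+\tau\log(1/\delta).$$

*Proof.* The stake computed in the step that closes $f$ is at most 2. In eager mode, $f$ places no further stake in that epoch, which proves the first claim.

In lazy mode, $f$ stays active until the end of that episode. Consider a later step of this episode, at level $h<H$ and with index $t$. The stake $b_{f,h+1}$ computed there is at most $e(x_{h+1})$, where $e(x)=(Y_f^t(x)-c_f^t)_+$.

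The definition of $\Phi_{f,h}$ gives $e(x)^2\le2\Phi_{f,h}(x)$. Using $e\le1/H+He^2/4$ and (P2),
$$\mathbb E[b_{f,h+1}\mid\text{past}]\le\frac1H+\frac H2\int\Phi_{f,h}\,d\nu_{h+1}.$$
In an epoch, there is at most one such step for each $f$ and $h$, and none unless $\chi_f=1$. By Lemma 4, these conditional means, weighted by $p$, sum to at most $\mathbb E_p\chi_f+MH^2K\tau$ per epoch. The weighted stakes at any one step total at most $\tau$, so (5) proves the second claim. ∎

**Proof of Theorem 2.** Write $\theta_h$ for the value $\theta_h(x_h)$ computed during an episode, and set $Y_f=0$ when $h=H$. The handicap $c_{f,h}$ does not change between the computation of $b_{f,h}$ and the start of step $h$. So (2) gives the identity
$$b_{f,h}\ell_f-b_{f,h}^2=b_{f,h}(\theta_h-r_h-\theta_{h+1})-b_{f,h}(Y_f-c_{f,h}).$$

Multiply by $p(f)$ and sum over open predictors and over steps. The weighted stakes of all predictors sum to $\tau$, and $\theta_h-r_h-\theta_{h+1}\le2$. So leaving out the closed predictors costs at most $2W$.

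Let $D_t$ be $\theta_1$ minus the return in episode $t$. Over a full episode, the terms $\theta_h-r_h-\theta_{h+1}$ telescope to $D_t$. Over an interrupted episode they sum to at least $D_t-1$, and each epoch has at most one such episode. Hence
$$\sum_k\mathbb E_p[X_f-B_f]\ge\tau\sum_{t=1}^TD_t-\tau\kappa-2W-U .$$

Insert Lemmas 5 and 6. The terms proportional to $\kappa$ have coefficient $\tau+64L^3MHK\tau$, plus $4MH^2K\tau$ in lazy mode. This is at most one by assumption. Therefore
$$\sum_k\mathbb E_p\Lambda_f\ge\tau\sum_tD_t-2TH\tau^2-4\tau\log(1/\delta)+\sum_k\big(4\,\mathbb E_p\chi_f-1\big).$$
Combining this with Lemmas 2 and 3 shows that, with probability at least $1-4\delta$,
$$\sum_tD_t\le2TH\tau+O\big(\log(N/\delta)/\tau\big). \tag{9}$$

It remains to bound $D_t$ from below. At the start of every episode, the active mass is at least $1/2$ and $\sum_{f\text{ active}}p(f)c_{f,1}\le11MHK\tau$. Dropping the positive part in Lemma 1(b) gives
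$$\theta_1(x)\ge\mathbb E_p[v_f(x)\mid f\text{ active}]-24MHK\tau .$$
So, given the earlier episodes, $D_t$ has mean at least $\min_fV^f-24MHK\tau-V(\pi_t)$.

Since $D_t\in[-2,1]$, the Azuma–Hoeffding inequality applies. With probability at least $1-\delta$, the sum of these conditional means exceeds $\sum_tD_t$ by at most
$$3\sqrt{T\log(1/\delta)/2}\le\tau T+2\log(1/\delta)/\tau .$$
Combining this with (9) and dividing by $T$ proves the theorem. ∎
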